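\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Lifetime of a Bandwagon:\\ Recurrent Collapse in Markov Duopoly Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The monopolist of a bandwagon good posts a price just below the one at which his demand collapses: this is the {\it curse of coordination} of Gordon, Nadal, Phan and Semeshenko. We show that with a competitor the collapse actually takes place, again and again, without any external shock. Two sellers post prices simultaneously at each period. Each member of a large population buys one of the two goods, and the demand follows the hysteresis loop of the mean field Random Field Ising Model. For logistic or Gaussian tastes, any discount factor, and all parameters for which either good could dominate at equal margins, we prove that stationary Markov equilibria exist and that in each of them every leader is eventually overthrown. We then let the heterogeneity vanish, for smooth symmetric log-concave tastes with a von Mises tail. In the symmetric equilibria of identical sellers with discount factor $0<\delta<1$, the probability of a collapse per period is asymptotic to $\kappa(\delta)\eta_L$, where $\eta_L$ is the critical market share of the challenger. The function $\kappa$ is explicit, increasing, and independent of the distribution of tastes. For $0<\delta<1/2$ and a moderate quality gap a similar law holds in every Markov equilibrium. It gives the fraction of time during which the inferior good dominates.
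\end{abstract}

\section{Introduction}
\label{sec:intro}

A good is subject to a {\it bandwagon effect} when its value to a customer increases with the number of other customers. Restaurants \cite{Becker}, communication networks and technical standards \cite{KatzShapiro} are the usual examples. If the effect is strong, several levels of demand are possible at the same prices \cite{Schelling,Granovetter}, and the past decides which one is observed. According to David \cite{David} and Arthur \cite{Arthur}, a market may thus be {\it locked in} for ever, possibly to an inferior good. Liebowitz and Margolis \cite{LM} object that the owner of a better good has both the motive and the means to dislodge it. To decide between these views one needs a model of the sellers as well as of the customers.

Gordon, Nadal, Phan and Semeshenko \cite{GNPS} solved the case of one seller. Their customers have heterogeneous tastes and form a mean field Random Field Ising Model (RFIM) at zero temperature \cite{Sethna,GNPS09,Bouchaud}. They found that the optimal price lies very near the end of the high demand branch, and called this the {\it curse of coordination}. An informed monopolist nevertheless stays on the safe side: some mistake or unforeseen change is needed to trigger the collapse. Among the problems left open in \cite{GNPS} are the maximization of discounted profits and competition between sellers. We consider the two together.

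Several earlier works are close to this question. Karni and Levin \cite{KarniLevin} treat Becker's two restaurants as a one-shot game. Akerlof, Holden and Rayo \cite{AHR} use the same kind of demand as we do. Their sellers move in sequence, and the dominant one protects itself by a limit price. Halaburda, Jullien and Yehezkel \cite{HJY} study repeated simultaneous pricing when customers coordinate on the previous winner whenever possible, which is essentially our game. With identical customers they find Markov equilibria in which an inferior good dominates for ever, and their supplement indicates that this may also happen with heterogeneous customers. In \cite{HJY} lock-in is thus an equilibrium outcome. In Cabral's model \cite{Cabral} market shares do fluctuate, but they are driven by the random arrival of individual customers. Finally, Lucas \cite{Lucas} simulates many sellers facing RFIM-like customers and observes persistent booms and crashes. His sellers ignore the bandwagon effect and overprice by mistake. He suggests that a wiser leader could stabilize the market, and asks whether the crashes survive a game theoretic analysis.

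In this paper we show that they do, for two sellers using stationary Markov strategies and customers who adjust quickly. Suppose that tastes are logistic or Gaussian, and that either good could dominate at equal margins. Then {\it no} Markov equilibrium has lock-in, not even to the better good (Theorem \ref{th:nolock}). Far from being one possible outcome among others, the collapse of the leader is certain.

We then determine how long a leader lasts when the heterogeneity $\sigma$ is small compared with the social coupling $J$. Here the tastes may have any smooth symmetric log-concave density with a von Mises tail. In every Markov equilibrium the mean lifetime is at most $(J/\sigma)^{2+o(1)}$, and myopic sellers attain this exponent (Theorem \ref{th:bound}). For forward-looking sellers we obtain the exact asymptotics, with exponent $1$ and a universal constant (Theorem \ref{th:law}). This covers the symmetric equilibria of identical sellers, and all Markov equilibria when the discount factor is below $1/2$ and the quality gap is moderate. In the latter regime neither of the two views above is correct. History is forgotten, but the inferior good keeps returning, and it dominates during a fraction of the time that we compute.

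Section \ref{sec:customers} describes the demand and Section \ref{sec:supply} the game between the sellers. The results are stated in Section \ref{sec:results} and discussed in Section \ref{sec:discussion}. Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Customers facing two bandwagon goods}
\label{sec:customers}

\subsection{The Demand}
There is a continuum of customers, each of whom buys one unit of good $1$ or of good $2$. The surplus of customer $i$ from good $a$ is $H_{i,a}+J\eta_a-P_a$, where $\eta_a$ is the market share and $P_a$ the price. We write $H_{i,1}-H_{i,2}=H+\sigma x_i$, where $x_i$ has an even density $f$ of unit variance and distribution function $F$. With unit costs $C_a$, the normalized parameters are
\[
j=\frac{2J}{\sigma},\qquad h=\frac{H-C_1+C_2}{\sigma},\qquad p_a=\frac{P_a-C_a}{\sigma}.
\]
We call $h$ the quality gap and $p_a$ the price. A negative price thus means selling below cost. Let $\Gamma=F^{-1}$. The share $\eta=\eta_1$ is an equilibrium for the customers if
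\begin{equation}
p_1-p_2-h={\cal D}(\eta)\equiv j(\eta-\tfrac12)-\Gamma(\eta).
\label{eq:demand}
\end{equation}
This is the demand of \cite{GNPS}, with the option of not buying replaced by a second good.

We call $f$ {\it admissible} if it is even, positive, $C^1$ and log-concave, with $f'<0$ on $(0,\infty)$, and if
\begin{equation}
\rho(u)\equiv-\frac{u\,\Gamma''(u)}{\Gamma'(u)}\longrightarrow1\qquad(u\to0).
\label{eq:vonmises}
\end{equation}
This is the von Mises condition of extreme value theory, $-(1-F)f'/f^2\to1$ at $+\infty$. The logistic and Gaussian densities are admissible, as are all those proportional to $\exp(-c|x|^\alpha)$ with $\alpha>1$. Throughout, $f$ is admissible.

\subsection{Incumbent and challenger}
Let $j>j_B\equiv1/f(0)$. Define the {\it critical share} $\eta_L<1/2$ and the half-width $b>0$ of the hysteresis loop by
\begin{equation}
\Gamma'(\eta_L)=j,\qquad b=-{\cal D}(\eta_L)=j(\tfrac12-\eta_L)+\Gamma(\eta_L).
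\end{equation}
Equation (\ref{eq:demand}) has two stable branches. One has $\eta>1-\eta_L$ and exists for $p_1-p_2-h<b$. The other has $\eta<\eta_L$ and exists for $p_1-p_2-h>-b$. We always work in the {\it coexistence domain}
\begin{equation}
j>j_B,\qquad |h|<b,
\label{eq:domain}
\end{equation}
where both branches exist at $p_1=p_2$. This is the domain in which history matters.

The seller who had the larger share at the previous period is the {\it incumbent}, and the other is the {\it challenger}. As in \cite{GNPS,HJY}, the customers stay on their branch as long as it is stable, and otherwise move to the other one. We call this event a {\it collapse}. The end point of a branch, which is only marginally stable, counts as a collapse.

Put $d=b+h$ if seller $1$ is the incumbent and $d=b-h$ otherwise, so that $0<d<2b$. It is convenient to describe the incumbent's price $p$ by $z=p-d$. If the challenger's price is $q$, a collapse occurs exactly when $q\le z$. Define $A$ and $\ell$ by
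\begin{equation}
A(u)=\Gamma'(u)-j,\qquad \int_{\ell(t)}^{\eta_L}A(u)\,du=t\quad(t\ge0).
\label{eq:ell}
\end{equation}
By (\ref{eq:demand}), the challenger's share is $S(q-z)$, where
\begin{equation}
S(t)=\ell(t)\quad(t>0),\qquad S(t)=1-\ell(2b-t)\quad(t\le0).
\end{equation}
The function $S$ is positive and decreasing, with a jump at $0$.

\subsection{Weak heterogeneity}
The limit $\sigma\to0$ at fixed $J$ is $j\to\infty$. Then $b\sim j/2$, so that $h/b$ measures the quality gap in units of $J$. By (\ref{eq:vonmises}), $\eta_L=j^{-1+o(1)}$. For instance
\[
\eta_L\sim\frac{\sqrt3}{\pi j}\quad\text{(logistic)},\qquad
\eta_L\sim\frac1{j\sqrt{2\ln j}}\quad\text{(Gaussian)}.
\]
Near the end of a branch the natural price scale is $\eps\equiv j\eta_L$. On this scale the demand has a universal shape (Lemma \ref{lem:demand}): $\ell(\eps t)/\eta_L\to\varphi(t)$, where $\varphi(t)\in(0,1]$ solves
\begin{equation}
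\varphi-1-\ln\varphi=t.
\label{eq:phi}
\end{equation}

\section{The Supply: Duopoly Market}
\label{sec:supply}

\subsection{The pricing game}
At each period the sellers post their prices simultaneously, the customers reach their equilibrium, and each seller earns his price times his share. The sellers know all the parameters. They maximize expected profits discounted by a factor $\delta\in[0,1)$. Prices below cost are allowed.

Since every customer buys, we bound the prices from above. We fix any $K\ge1$ and take the ceiling $\bar p=Kj$ for the challenger and $2\bar p$ for the incumbent. The higher ceiling only ensures that the incumbent is always free to price himself out of the lead. Neither $K$ nor the ceilings appear in the limits computed below.

A {\it Markov strategy} consists of two price distributions of bounded support, one used as incumbent and one as challenger. A {\it Markov equilibrium} is a pair of such strategies, each optimal against the other from both states. When $h=0$ it is {\it symmetric} if the two strategies coincide. We denote by $\lambda_a$ the probability of a collapse in a period where seller $a$ is the incumbent. His leadership then lasts a geometric time of mean $1/\lambda_a$. {\it Lock-in} to good $a$ means $\lambda_a=0$.

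\subsection{Reduction to a one-period contest}
Let the {\it prize} $W_a$ be $\delta$ times the difference between the discounted profits of seller $a$ as incumbent and as challenger. Fix a state. Write $W_I,W_C$ for the prizes of the incumbent and of the challenger, and $\mu,\nu$ for the laws of $z$ and $q$. Up to additive constants, the sellers maximize
\begin{align}
\Pi_I(z)&=\int\big[(z+d)(1-S(q-z))+W_I{\bf 1}_{q>z}\big]\,d\nu(q),\label{eq:PiI}\\
\Pi_C(q)&=\int\big[q\,S(q-z)+W_C{\bf 1}_{q\le z}\big]\,d\mu(z).\label{eq:PiC}
\end{align}
We call the maxima $U_I,U_C$ and the maximizers {\it best replies}. When the seller has to be named we write $U^I_a$ and $U^C_a$. By Bellman's principle, a Markov equilibrium is characterized by two conditions. In each state $\mu$ and $\nu$ are carried by best replies, and
\begin{equation}
W_a=\delta\,(U^I_a-U^C_a),\qquad a=1,2.
\label{eq:prize}
\end{equation}

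\section{The Collapse of the Incumbent}
\label{sec:results}

\subsection{Absence of lock-in}
\begin{theorem}
\label{th:nolock}
Let $f$ be admissible, let $(j,h)$ lie in the coexistence domain (\ref{eq:domain}), and let $0\le\delta<1$.
\begin{enumerate}
\item[(a)] A Markov equilibrium exists. If $h=0$, a symmetric one exists.
\item[(b)] If $f$ is logistic or Gaussian, every Markov equilibrium has $\lambda_1>0$ and $\lambda_2>0$. The same holds for any admissible $f$ once $j$ exceeds a threshold depending only on $f$.
\end{enumerate}
\end{theorem}
In case (b) the leader changes infinitely often, with probability one. Whatever the initial state, good $1$ dominates during the fraction of time
\begin{equation}
\Omega=\frac{\lambda_2}{\lambda_1+\lambda_2}\in(0,1).
\end{equation}

The origin of this result is a remark in the appendix of \cite{GNPS}. At positive prices, the end of the high branch is a local minimum of the profit, while the end of the low branch is a local maximum. In a duopoly these two ends are the same point. It repels the incumbent and attracts the challenger. Now an incumbent who is never overthrown behaves locally like a monopolist, so that the curse of coordination brings him close to that point. For $h=0$ and large $j$, the first order conditions put the challenger's share $u$ where $A(u)\simeq j/2$. The challenger's second order condition requires $A(u)\gtrsim j$. The incumbent has thus come too close for his rival to stay put.

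\subsection{A bound for every equilibrium}
\begin{theorem}
\label{th:bound}
Fix an admissible $f$, $K\ge1$ and $0\le\delta<1$. There is $c>0$ such that, for all large $j$ and all $|h|<b$, every Markov equilibrium satisfies
\[
\lambda_a\ge c\,\eta_L^2,\qquad a=1,2.
\]
If $\delta=0$, $j\to\infty$ and $h/b\to\theta\in(-1,1)$, then also $\lambda_a=O\big(\eta_L^2\ln(1/\eta_L)\big)$.
\end{theorem}

\subsection{A universal law for the lifetime}
For $w>0$ define
\begin{equation}
\kappa(w)=w\int_0^\infty k(s)\,e^{-w\Psi(s)/2}\,ds,
\label{eq:kappa}
\end{equation}
where
\[
k(s)=\int_0^1(1-\zeta)\,(\zeta e^{1-\zeta})^s\,d\zeta,\qquad \Psi(s)=\int_0^s t\,k(t)\,dt.
\]
The function $\kappa$ is strictly increasing, and $\kappa(w)\sim w\ln(1/w)$ as $w\to0$.

\begin{theorem}
\label{th:law}
Fix an admissible $f$, $K\ge1$ and $0<\delta<1$. Take any sequence of Markov equilibria with $j\to\infty$ and $h/b\to\theta\in(-1,1)$.
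\begin{enumerate}
\item[(a)] If $h=0$ and the equilibria are symmetric, then
\begin{equation}
\lambda_1=\lambda_2\sim\kappa(\delta)\,\eta_L.
\label{eq:law}
\end{equation}
The incumbent's price divided by $b$ tends to $1-\delta$ in probability. The challenger's price divided by $b$ converges in law to the distribution with density $(1+\delta+\xi)^{-2}$ on $-\delta<\xi<0$ and an atom of mass $1/(1+\delta)$ at $0$.
\item[(b)] If $\delta<1/2$ and $|\theta|<1-2\delta$, put $v_{1}=1+\theta/(1-2\delta)$ and $v_2=2-v_1$. Then
\begin{equation}
\lambda_1\sim\frac{\kappa(\delta v_2)}{v_1}\,\eta_L,\qquad
\lambda_2\sim\frac{\kappa(\delta v_1)}{v_2}\,\eta_L,\qquad
\frac{\Omega}{1-\Omega}\to\frac{v_1\,\kappa(\delta v_1)}{v_2\,\kappa(\delta v_2)}.
\label{eq:odds}
\end{equation}
\item[(c)] If $\delta<1/2$ and $\theta>1-2\delta$, then $\Omega\to1$. By symmetry, $\Omega\to0$ if $\delta<1/2$ and $\theta<2\delta-1$.
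\end{enumerate}
\end{theorem}

The mechanism is the following. To win the prize, the challenger is ready to sell below cost. When his attack fails narrowly, he serves a share of order $\eta_L$ at a loss of order $j$ per unit, which costs him an amount of order $\eps$. He attacks only if success pays as much. Hence the incumbent's price must exceed the limit price by a random amount of order $\eps$. The incumbent in turn accepts a risk of order $\eps/j=\eta_L$ in exchange for this extra margin. The exact balance is a Volterra equation with kernel $\varphi$, whose solution gives (\ref{eq:kappa}).

Two ingredients have antecedents. Biglaiser, Cr\'emer and Dobos \cite{BCD13,BCD16} showed, in markets with switching costs, that an entrant is hindered by the easily attracted customers whom he serves at a loss. Betto and Thomas \cite{BettoThomas} used Volterra equations and Laplace transforms to compute mixed equilibria of all-pay contests.

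\section{Discussion: history, quality and foresight}
\label{sec:discussion}

\subsection{Which good dominates?}
For $0<\delta<1/2$ and weak heterogeneity, Theorem \ref{th:law} gives a phase diagram in the plane $(\delta,\theta)$ which does not depend on the choice of a Markov equilibrium. For $|\theta|>1-2\delta$ the better good dominates almost all the time. For $|\theta|<1-2\delta$ the two goods alternate, with the odds (\ref{eq:odds}). Since $\kappa$ increases, these odds favor the better good. They remain finite as $\sigma\to0$.

The limits of long time and of weak heterogeneity therefore do not commute. In the alternating phase, on a fixed horizon, the probability of a collapse vanishes with $\sigma$, in agreement with the lock-in found in \cite{HJY} for identical customers. In the long run the initial state plays no role.

\subsection{Foresight destabilizes the market}
One might expect sellers who care about the future to avoid collapses. For identical sellers in symmetric equilibrium and large $j$, the opposite is true. Myopic leaders last at least of order $\eta_L^{-2}/\ln(1/\eta_L)$ periods. Forward-looking ones last about $1/(\kappa(\delta)\eta_L)$ periods, which is much less, and which decreases with $\delta$.

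Theorem \ref{th:law}(a) also bears on Becker's question of why a popular restaurant does not raise its prices \cite{Becker}. The incumbent's margin is close to $(1-\delta)J$. In a fraction $1/(1+\delta)$ of the periods his rival sells near cost, and he could have charged almost $\delta J$ more while keeping nearly all his customers. He is held back by the promotions that the rival runs in the other periods. Almost all of these fail, but one of them eventually succeeds.

\section{Conclusion}
\label{sec:conclusion}
Under monopoly, profit maximization brings a bandwagon market close to a collapse. We have shown that a second seller makes collapses recur in every Markov equilibrium. This holds throughout the coexistence domain for logistic and Gaussian tastes, and at weak heterogeneity for all admissible tastes. In the regimes (a) and (b) of Theorem \ref{th:law}, their rate depends on the tastes only through the critical share $\eta_L$.

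The results rely on simultaneous prices, on strategies that ignore past prices, and on customers who equilibrate within a period. With sequential moves the leader can protect himself \cite{AHR}, and we make no claim about collusive strategies or slow customers. For $\delta\ge1/2$, Theorem \ref{th:law} covers only symmetric equilibria. The cases of more than two sellers, of an outside option and of fat-tailed tastes remain open.

\clearpage
\appendix
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section{Appendices}

\subsection{Properties of the demand and of the payoffs}
We write $x^\pm=\max(\pm x,0)$. By (\ref{eq:phi}), $\varphi(0)=1$ and $\varphi'=-\varphi/(1-\varphi)$. So $\varphi$ is convex and decreases to $0$. Since $\ln2-1/2<1/5$,
\begin{equation}
\varphi(t)<\tfrac12\quad\text{and}\quad|\varphi'(t)|<1\qquad\text{for }t\ge\tfrac15.
\label{eq:phismall}
\end{equation}

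\begin{lemma}
\label{lem:demand}
Let $f$ be admissible and $j>j_B$.
\begin{enumerate}
\item[(i)] On $(0,\eta_L]$, $A$ is convex and decreases to $0$, and $uA(u)\le\eps\le j_B/2$. The function $\ell$ is convex and strictly decreasing, with $\ell'=-1/A(\ell)$ and $\ell'(0+)=-\infty$. Moreover $\ell(t+t')\le\ell(t)e^{-t'/\eps}$ for $t,t'\ge0$.
\item[(ii)] $2b\le(j-j_B)(1-2\eta_L)$.
\item[(iii)] As $j\to\infty$, $\eta_L\to0$, $b/j\to1/2$, and $\ell(\eps t)/\eta_L\to\varphi(t)$ uniformly in $t\ge0$. Also $r\equiv j\ell(2b)=o(\eps\eta_L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The derivative of $1/\Gamma'=f\circ\Gamma$ is $(f'/f)\circ\Gamma$, which is nonincreasing, and positive on $(0,1/2)$. Thus $1/\Gamma'$ is concave and increases from $0$ to $1/j_B$ on $(0,1/2]$. It follows that $\Gamma'$ is convex and decreasing there, and that $u\Gamma'(u)$ is nondecreasing. Hence $uA(u)\le\eta_L\Gamma'(\eta_L)=\eps\le j_B/2$. Differentiating (\ref{eq:ell}) gives $\ell'$, and then $-\ell'/\ell\ge1/\eps$. This proves (i). Part (ii) follows from $|\Gamma(\eta_L)|\ge j_B(1/2-\eta_L)$.

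As $j\to\infty$, $x_L=|\Gamma(\eta_L)|\to\infty$ and $x_L/j=x_Lf(x_L)\to0$, so $b/j\to1/2$. The relation $\ell(\eps t)=\zeta\eta_L$ is equivalent to
\[
t=\int_\zeta^1\Big(\frac{\Gamma'(\xi\eta_L)}{\Gamma'(\eta_L)}-1\Big)d\xi .
\]
By (\ref{eq:vonmises}), $\Gamma'(\xi u)/\Gamma'(u)\to1/\xi$ as $u\to0$, locally uniformly in $\xi>0$. The integral therefore tends to $\zeta-1-\ln\zeta$. This gives pointwise convergence to $\varphi$, which is uniform by monotonicity. Finally $r\le\eps e^{-2b/\eps}$ and $2b/\eps\sim1/\eta_L$.
\end{proof}

In a given state we write
\[
N(z)=\nu\{q\le z\},\qquad\omega(q)=\mu\{z\ge q\},\qquad\lambda=\int N\,d\mu=\int\omega\,d\nu.
\]
Let $\underline z$ be the least point of the support of $\mu$, and $\underline q,\bar q$ the extreme points of that of $\nu$. Each payoff has one-sided limits and is continuous away from the atoms of the rival's law. Since ties are collapses, $\Pi_I$ is right-continuous and $\Pi_C$ is left-continuous. Hence {\it $\underline z$ and $\bar q$ are best replies}.

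\begin{lemma}
\label{lem:apriori}
In a Markov equilibrium $U^I_a>0$, $U^C_a>0$, $W_a\ge-U^C_a$ and $|W_a|\le\overline W\equiv2\bar p/(1-\delta)$. Prices below $-2\overline W$ give a negative payoff and are not used.
\end{lemma}
\begin{proof}
We have $d<2b<\bar p$. At his ceiling the incumbent therefore loses the lead surely, while keeping a positive share. So $U^I_a>0$, and (\ref{eq:prize}) gives $W_a\ge-U^C_a$. If $W_a\ge0$, the price $\bar p$ shows that $U^C_a>0$. If $W_a<0$, then $U^C_a>U^I_a>0$. Both payoffs are at most $2\bar p+|W_a|$, so $|W_a|\le\delta(2\bar p+|W_a|)$. For the last assertion, note that the seller who gets the prize serves more than half of the market.
\end{proof}

\subsection{Existence: proof of Theorem \ref{th:nolock}(a)}
We pass to the limit from finite games, in the manner of Simon and Zame \cite{SimonZame}. We then show that ties are resolved as the model prescribes.

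\subsubsection{Finite grids}
Restrict prices to the multiples of $\bar p/n$ between $-3\overline W$ and the ceilings. To given strategies and prizes, associate the mixed best replies in (\ref{eq:PiI})--(\ref{eq:PiC}), and the new prizes obtained by inserting the current expected payoffs into (\ref{eq:prize}). The new prize of seller $a$ is $\delta$ times the sum of $W_a(1-\lambda_1-\lambda_2)$ and of a difference of two one-period profits. Its modulus is at most $\delta(6\overline W+|W_a|)$, so the set $|W_a|\le6\overline W/(1-\delta)$ is preserved. Kakutani's theorem gives a fixed point, which is a Markov equilibrium of the grid game. If $h=0$, the same argument with a single triple $(\mu,\nu,W)$ gives a symmetric one. Lemma \ref{lem:apriori} holds on the grid, with the same proof.

\subsubsection{The limit}
Along a subsequence the strategies converge weakly, and the prizes and equilibrium payoffs converge. Equation (\ref{eq:prize}) is preserved. Fix a state. Call the limits $\mu,\nu$ and $U_I^*,U_C^*\ge0$, and define $\Pi_I,\Pi_C$ from the limiting laws and prizes.

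If $z$ is not an atom of $\nu$, then $\Pi_I(z)\le U_I^*$. This follows by approximating with grid prices, or by negativity for prices below $-2\overline W$. The same holds for the challenger. The incumbent's ceiling corresponds to $z>\bar p$, which is not an atom of $\nu$. Taking one-sided limits we get, for all allowed $z$ and $q$,
\begin{equation}
\Pi_I(z),\ \Pi_I(z-)\le U_I^*,\qquad\Pi_C(q)\le U_C^*,\qquad\Pi_C(q+)\le U_C^*\ \text{ if }q<\bar p.
\label{eq:limitbounds}
\end{equation}

Along a further subsequence, the restrictions of $\mu_n\otimes\nu_n$ to $\{q>z\}$ converge weakly. The limit is dominated by $\mu\otimes\nu$, coincides with it on $\{q>z\}$, and vanishes on $\{q<z\}$. On the diagonal it carries a fraction $\alpha(z)\in[0,1]$ of the mass of each common atom. Set $\alpha=0$ elsewhere. The integrands of (\ref{eq:PiI})--(\ref{eq:PiC}) extend continuously to each closed half-plane. Hence
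\begin{equation}
\begin{split}
U_I^*&=\int\big[(1-\alpha(z))\Pi_I(z)+\alpha(z)\Pi_I(z-)\big]d\mu,\\
U_C^*&=\int\big[(1-\alpha(q))\Pi_C(q)+\alpha(q)\Pi_C(q+)\big]d\nu.
\end{split}
\label{eq:alpha}
\end{equation}
By (\ref{eq:limitbounds}), it remains to show that $\alpha=0$.

Suppose that $\alpha(z)>0$ and $p=z+d>0$. Then $\Pi_I(z-)=U_I^*\ge\Pi_I(z)$, that is, $p(1-\eta_L)+W_I\ge p\,\ell(2b)$. Compare $z-\gamma$ with $z-$, for $0<\gamma<p$. Against any $q$ the incumbent loses at most $\gamma$. For $z-\gamma<q<z$ this follows from the inequality just obtained. For the other $q$ his share increases and the winner is unchanged. Against $q=z$ he gains at least $p(\eta_L-\ell(\gamma))-\gamma$. Thus
\[
\Pi_I(z-\gamma)\ge U_I^*-\gamma+\nu\{z\}\,p\,(\eta_L-\ell(\gamma)).
\]
Since $\ell'(0+)=-\infty$, this exceeds $U_I^*$ for small $\gamma$, a contradiction.

So $\alpha$ vanishes outside $(-\infty,-d]$. Suppose that $\alpha(q)>0$ for some $q\le-d<0$. Then $\Pi_C(q+)=U_C^*\ge\Pi_C(q)$, that is, $q\eta_L\ge qS(0)+W_C$. Compare $q'\in(q,0)$ with $q+$. Against $z\in(q,q')$,
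\[
q'\ell(q'-z)>q\eta_L\ge qS(0)+W_C\ge qS(q-z)+W_C .
\]
Against any other $z$ the winner is unchanged, and the challenger sells less at a smaller unit loss. Hence $\Pi_C(q')>U_C^*$, again a contradiction. \qed

\subsection{Absence of lock-in: proof of Theorem \ref{th:nolock}(b)}
Suppose that $\lambda=0$ in some state.

\subsubsection{Necessary conditions}
Almost every $q$ has $\omega(q)=0$. As $U_C>0$, almost every $q$ is positive, and $\underline q\ge0$. For $z\le\underline q$ let
\[
R(z)=(z+d)\int(1-\ell(q-z))\,d\nu(q).
\]
We have $\Pi_I(z)=W_I+R(z)$ whenever $N(z)=0$. This is the case for all $z<\underline q$ and for $\mu$-almost all $z$. Since $R$ is continuous, $\mu$ is carried by the maximizers of $R$ on $(-\infty,\underline q]$. Now $R\le0$ for $z\le-d$. On $(-d,\underline q]$ it is positive and strictly concave, because $1-\ell(q-z)$ is concave and strictly decreasing in $z$. So $\mu$ is a point mass at some $z^*$, with $p=z^*+d>0$.

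Almost every $q$ then maximizes $q\ell(q-z^*)$ on $(z^*,\bar p]$. The derivative is $\ell-q/A(\ell)$, which is negative for $q>\eps$. As $\eps<\bar p$, the maximum is interior, and
\begin{equation}
q=uA(u),\qquad U_C=u^2A(u),\qquad\text{where }u=\ell(q-z^*).
\label{eq:foc}
\end{equation}
By continuity this holds at $q=\underline q$. From now on $t=\underline q-z^*$ and $u=\ell(t)$. Since $U_C>0=A(\eta_L)$, we have $u<\eta_L$ and $t>0$.

Hence $z^*$ is an interior maximum of $R$, and $\int(1-\ell)\,d\nu=p\int A(\ell)^{-1}d\nu$. On the support of $\nu$ we have $\ell\le u$, so $p\ge(1-u)A(u)$. Therefore
\begin{equation}
0<(1-2u)A(u)\le p-\underline q=d-t<2b.
\label{eq:gap}
\end{equation}
By Lemma \ref{lem:demand}(ii), $A(u)<j-j_B$. Equivalently,
\begin{equation}
2A(u)<\Gamma'(u)-j_B,\qquad\text{and in particular}\qquad\Gamma'(u)<2\Gamma'(\eta_L).
\label{eq:N1}
\end{equation}

As a function of his share $v$, the challenger's profit is $v\,(z^*+\int_v^{\eta_L}A)$. It has a local maximum at $v=u$, so that $2A(u)\ge\rho(u)\Gamma'(u)$. With (\ref{eq:N1}),
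\begin{equation}
\rho(u)<1-j_B/\Gamma'(u).
\label{eq:N2}
\end{equation}

The challenger could also cause a collapse by posting $z^*$. Since $W_C\ge-U_C$, this implies $z^*(1-\ell(2b))\le2u^2A(u)$. By (\ref{eq:gap}), $t<2b$, so $\ell(2b)<u$. Convexity of $A$ gives $t\le A(u)(\eta_L-u)/2$. With (\ref{eq:foc}), $z^*\ge A(u)(3u-\eta_L)/2$. Whatever the sign of $3u-\eta_L$, we obtain
\begin{equation}
\frac{\eta_L}{u}\ge3-\frac{4u}{1-u}.
\label{eq:N3}
\end{equation}

\subsubsection{These conditions are incompatible}
{\it Logistic density.} Here $\rho(u)=(1-2u)/(1-u)$ and $1-j_B/\Gamma'(u)=(1-2u)^2$. This contradicts (\ref{eq:N2}).

{\it Gaussian density.} Put $x=-\Gamma(u)$ and $x_L=-\Gamma(\eta_L)$, so that $0<x_L<x$. Then
\[
\rho(u)=\frac{xu}{f(x)}=\int_0^\infty e^{-s-s^2/(2x^2)}\,ds,\qquad \frac{j_B}{\Gamma'(u)}=e^{-x^2/2}.
\]
Suppose first that $x\le\sqrt3$. Birnbaum's inequality \cite{Birnbaum} states that $(1-F(x))/f(x)\ge m\equiv(\sqrt{x^2+4}-x)/2$. Hence
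\[
1-\rho(u)\le1-xm=m^2=e^{-2\,{\rm arsinh}(x/2)}\le e^{-x^2/2}.
\]
The last step holds because $2\,{\rm arsinh}(x/2)-x^2/2$ is concave, vanishes at $0$, and equals $1.566\ldots-1.5>0$ at $\sqrt3$. This contradicts (\ref{eq:N2}).

Suppose now that $x>\sqrt3$. Then $u<0.042$, and (\ref{eq:N3}) gives $\eta_L/u>2.8$. By (\ref{eq:N1}), $f(x_L)<2f(x)$, that is, $x_L^2>x^2-2\ln2$. The integral above increases with $x$, so $\rho(\eta_L)<\rho(u)$. We reach a contradiction:
\[
\frac{\eta_L}u<\frac{f(x_L)}{f(x)}\,\frac x{x_L}<\frac{2}{\sqrt{1-\frac23\ln2}}<2.73 .
\]

{\it Any admissible density, $j$ large.} Since $u<\eta_L\to0$, (\ref{eq:N3}) gives $\eta_L\ge5u/2$. Then $\Gamma'(u)/\Gamma'(\eta_L)\ge\Gamma'(u)/\Gamma'(5u/2)$, which tends to $5/2$ by (\ref{eq:vonmises}). This contradicts (\ref{eq:N1}) beyond a threshold depending only on $f$. \qed

\subsection{The general bound: proof of Theorem \ref{th:bound}}
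From now on $f,K,\delta$ are fixed and $j\to\infty$. By Lemma \ref{lem:apriori}, the prizes and the prices in use are $O(j)$. We only consider deviations of that order. For such prices, uniformly,
\begin{align}
\Pi_I(z)&=(z+d+W_I)(1-N(z))-(z+d)\int_{q>z}\ell(q-z)\,d\nu+O(r),\label{eq:I}\\
\Pi_C(q)&=(q+W_C)\,\omega(q)+q\int_{z<q}\ell(q-z)\,d\mu+O(r).\label{eq:C}
\end{align}
The middle terms are $O(j\eta_L)=O(\eps)$. Recall that $r=o(\eps\eta_L)$.

\begin{lemma}
\label{lem:small}
Suppose that the challenger has a best reply $q_0$ with $\omega(q_0)\le\eta_L^2$. Then $U_C=O(\eps\eta_L)$, and $q\,\omega(q)=O(\eps\eta_L)$ uniformly for $0\le q\le\bar p$.
\end{lemma}
\begin{proof}
For $0\le q\le\bar p$, (\ref{eq:C}) and $W_C\ge-U_C$ give $q\,\omega(q)\le2U_C+O(r)$. At $q_0$ the first term of (\ref{eq:C}) is $O(j\eta_L^2)=O(\eps\eta_L)$. The second is nonpositive if $q_0\le0$. Otherwise we split it at $z=q_0/2$ and bound it by
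\[
\eta_L\,q_0\,\omega(q_0/2)+\eta_L\,q_0\,e^{-q_0/(2\eps)}\le4\eta_LU_C+O(\eps\eta_L).
\]
Thus $(1-4\eta_L)U_C=O(\eps\eta_L)$.
\end{proof}

\subsubsection{Lower bound}
Suppose that $\lambda=o(\eta_L^2)$ along a sequence of equilibria and states. Since $\lambda=\int\omega\,d\nu$, Lemma \ref{lem:small} applies. It gives $\omega(\gamma\eps)\to0$ for each $\gamma>0$, and so $\underline z\le o(\eps)$. The inequality $\Pi_C(\underline z)\le U_C$ gives $\underline z+W_C\le o(\eps)$.

We claim that there is $c_1>0$ such that, for large $j$, every best reply $q\le\underline z+\eps/4$ has $\omega(q)\ge c_1\eta_L$. If not, take a subsequence of such best replies with $\omega(q)=o(\eta_L)$. The first term of (\ref{eq:C}) is then at most $o(\eps\eta_L)$. Also $\mu[\underline z,q)\to1$, so the integral in (\ref{eq:C}) is at least $(\varphi(1/4)-o(1))\eta_L$. Since $U_C>0$, it follows that $q\ge-o(\eps)$.

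Along a further subsequence, $q/\eps\to y\in[0,1/4]$, and the law of $z/\eps$ tends to a law $G$ on $[-1/4,0]$. At the price $\eps/2$ the first term of (\ref{eq:C}) is nonnegative, because $W_C\ge-U_C$. Dividing $\Pi_C(q)\ge\Pi_C(\eps/2)$ by $\eps\eta_L$, we get
\[
\int y\,\varphi(y-x)\,dG(x)\ge\int\tfrac12\,\varphi(\tfrac12-x)\,dG(x).
\]
But for $x\le0$ the function $y\mapsto y\varphi(y-x)$ is strictly increasing on $[0,1/2]$. Indeed its logarithmic derivative is $1/y-1/(1-\varphi(y-x))$, and $1-\varphi(y-x)\ge1-\varphi(y)>y$ on $(0,1/2]$ by convexity and (\ref{eq:phismall}). This contradiction proves the claim.

Consequently $N(\underline z+\eps/4)\le\lambda/(c_1\eta_L)=o(\eta_L)$. Let the incumbent move from $\underline z$ to $\underline z+\eps/20$. The prices $q\le\underline z+\eps/4$ contribute $O(j)\,o(\eta_L)=o(\eps)$ to the change in his payoff. For large $j$ we have $\underline z+d\le j$. By convexity of $\ell$, against any other $q$ he gains at least
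\[
\frac\eps{20}(1-\eta_L)-j\big[\ell(\eps/5)-\ell(\eps/4)\big]
=\eps\big[\tfrac1{20}-\varphi(\tfrac15)+\varphi(\tfrac14)+o(1)\big].
\]
The constant in the bracket is positive by (\ref{eq:phismall}). So $\underline z$ is not a best reply, a contradiction.

\subsubsection{Myopic sellers}
If $\delta=0$ the prizes vanish, and $q>0$ almost surely. Thus $N(z)=0$ for $z\le0$, and $U_I\ge\Pi_I(0)=d\int(1-\ell(q))\,d\nu$. This is of order $j$, since $|\theta|<1$. Any $z\ge\bar q$ gives only $O(r)$, so $\omega(\bar q)=0$ and Lemma \ref{lem:small} applies. For $z>0$, since $\ell(q-z)\ge\ell(q)$,
\[
\Pi_I(z)\le z+\Pi_I(0)-d(1-\eta_L)N(z)+O(r).
\]
Hence $N(z)=O((z^++r)/j)$ at every best reply. By Lemma \ref{lem:small} and $\bar p/(\eps\eta_L)=K/\eta_L^2$,
\[
\int z^+d\mu=\int_0^{\bar p}\omega(q)\,dq=O\big(\eps\eta_L\ln(1/\eta_L)\big).
\]
Therefore $\lambda=O(\eta_L^2\ln(1/\eta_L))$. \qed

\subsection{The contest near the end of the branch}
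In a given state put $V=d+W_I-W_C$. Up to $O(\eps)$, this is the incumbent's payoff when he keeps the lead at the limit price $z=-W_C$.

\begin{proposition}
\label{prop:contest}
Take a sequence of Markov equilibria and a state such that $j\to\infty$, $W_C/b\to w>0$ and $V/b\to v>0$. Then $\lambda/\eta_L\to\kappa(w)/v$, and $(z+W_C)/\eps$ is bounded in $L^2(\mu)$. Moreover $-W_C-o(\eps)\le\underline q\le\bar q\le\eps$ for large $j$, and $\nu\{q>-W_C+\xi b\}\to v/(v+\xi)$ for $0<\xi<w$.
\end{proposition}

We use the variables $x=(z+W_C)/\eps$ and $y=(q+W_C)/\eps$, and regard $N$ and $\omega$ as functions of them. The letter $M$ denotes constants independent of $j$.

\subsubsection{The ends of the supports}
A price $q<-W_C/(1-\ell(2b))$ gives the challenger a negative payoff. So $\underline y\ge-o(1)$. Taking $x=-1$ in (\ref{eq:I}) gives $U_I\ge V-O(\eps)$. Any $z\ge\bar q$ gives only $O(r)$, hence $\omega(\bar q)=0$. By Lemma \ref{lem:small}, $U_C=O(\eps\eta_L)$.

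If $\bar q>\eps$, the price $\eps$ would do strictly better than $\bar q$ against every $z<\bar q$. For $z<\eps$, Lemma \ref{lem:demand}(i) gives $\eps\,\ell(\eps-z)\ge\eps e^{\bar q/\eps-1}\ell(\bar q-z)>\bar q\,\ell(\bar q-z)$. For $z\ge\eps$, it yields at least $W_C$, which exceeds $\bar p\eta_L$ for large $j$. So $\bar q\le\eps$.

From $\Pi_C(\underline z)\le U_C$ we get $\underline x\le o(1)$. As $\underline z$ is a best reply, (\ref{eq:I}) gives $U_I\le V+O(\eps)$. Thus $U_I=V+\eps m_j$ with $m_j=O(1)$.

\subsubsection{The challenger's distribution}
Write (\ref{eq:I}) as $\Pi_I=(V+\eps x)(1-N(x))-\eps E(x)$. By Lemma \ref{lem:demand}(i),
\begin{equation}
|E(x)|\le M\int_{y>x}e^{-(y-x)}\,d\nu+o(1).
\label{eq:E}
\end{equation}
The inequality $\Pi_I\le U_I$ becomes
\begin{equation}
(V+\eps x)\,N(x)\ge\eps\,(x-m_j-E(x)),
\label{eq:Nlow}
\end{equation}
with equality at the incumbent's best replies.

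The key observation is that {\it every negative best reply $q$ of the challenger is also, as a value of $z$, a best reply of the incumbent}. Otherwise, by right-continuity of $\Pi_I$, we would have $\mu[q,q+\gamma)=0$ for some $0<\gamma<|q|$. The price $q+\gamma/2$ would then win in the same cases as $q$, with fewer sales and a smaller unit loss. It would be strictly better.

Let $0\le x<W_C/\eps$. Since $\nu$ is carried by best replies, $N(x)$ is the supremum of $N(y)$ over the challenger's best replies $y\le x$, or $0$ if there are none. These correspond to negative prices, so (\ref{eq:Nlow}) is an equality at each of them. Hence
\begin{equation}
N(x)\le\sup_{-1\le y\le x}\frac{\eps\,(y-m_j-E(y))^+}{V+\eps y}.
\label{eq:Nup}
\end{equation}
As $m_j$ and $E$ are bounded, (\ref{eq:Nlow}) and (\ref{eq:Nup}) give $N(x)=\eps x/(V+\eps x)+O(\eta_L)$ on this range. This proves the last assertion of the proposition.

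In particular $N(x)\to0$ for each fixed $x$. By (\ref{eq:E}), $E\to0$ uniformly for $x\le T$, for each $T$. For fixed $\gamma>0$ we have $N(-\gamma)=0$ eventually, so (\ref{eq:Nlow}) gives $\liminf m_j\ge-\gamma$. At $\underline x$, (\ref{eq:Nlow}) is an equality, and $V+\eps\underline x>0$ because $U_I\ge V-O(\eps)$. Thus $m_j\le\underline x+o(1)\le o(1)$. We conclude that $m_j\to0$ and $\underline x\to0$. Returning to (\ref{eq:Nlow}) and (\ref{eq:Nup}),
\begin{equation}
(V/\eps)\,N(x)\longrightarrow x^+\qquad\text{uniformly for }x\le T.
\label{eq:Nlimit}
\end{equation}

\subsubsection{The incumbent's distribution}
For $0\le y\le\bar y$, the inequality $\Pi_C\le U_C$ gives
\[
y\,\omega(y)\le M\eta_L+M\int_{x<y}e^{-(y-x)}\,d\mu.
\]
We integrate over $y$, using $\bar y=O(1/\eta_L)$ and $\omega(\bar y)=0$. This gives $\int(x^+)^2d\mu=O(1)$. Since $\underline x\to0$, $x$ is bounded in $L^2(\mu)$. Take any subsequence along which its law converges, to a law $G$ on $[0,\infty)$.

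At the incumbent's best replies, equality in (\ref{eq:Nlow}) shows that $(V/\eps)N(x)\le M(1+x^+)$. By (\ref{eq:Nlimit}) and uniform integrability,
\begin{equation}
\frac\lambda{\eta_L}=\frac jV\int\frac V\eps\,N\,d\mu\longrightarrow\frac2v\int x\,dG.
\label{eq:mean}
\end{equation}

Let $y>0$ be a continuity point of $G$. By (\ref{eq:Nlimit}), $\nu$ charges any given neighborhood of $y$ for large $j$. So the challenger has best replies $y_j\to y$. At these points we divide (\ref{eq:C}) by $\eps$, and use $U_C/\eps\to0$, $q/j\to-w/2$ and Lemma \ref{lem:demand}(iii). With $\overline G(y)=G(y,\infty)$ we obtain
\begin{equation}
y\,\overline G(y)=\frac w2\int_{[0,y]}\varphi(y-x)\,dG(x)\qquad\text{for almost all }y>0.
\label{eq:volterra}
\end{equation}

\subsubsection{Solution of the Volterra equation}
The substitution $\zeta=\varphi(t)$ shows that $\int_0^\infty e^{-st}\varphi(t)\,dt=k(s)$. In particular $sk(s)\to1$ and $\Psi(s)\sim s$ as $s\to\infty$. Let $L(s)=\int_0^\infty e^{-sy}\,\overline G(y)\,dy$. Then $L(0)=\int x\,dG$ and $\int e^{-sx}dG=1-sL(s)$. The Laplace transform of (\ref{eq:volterra}) is
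\[
-L'=\frac w2\,k\,(1-sL),\qquad\text{that is,}\qquad\big(Le^{-w\Psi/2}\big)'=-\frac w2\,k\,e^{-w\Psi/2}.
\]
As $L$ is bounded, integration over $(0,\infty)$ gives $L(0)=\kappa(w)/2$. This value does not depend on the subsequence. With (\ref{eq:mean}), Proposition \ref{prop:contest} follows. \qed

\medskip
The substitution $\tau=w\Psi(s)/2$ gives $\kappa(w)=2\int_0^\infty e^{-\tau}\,d\tau/\Psi^{-1}(2\tau/w)$, so $\kappa$ is strictly increasing. Its behavior as $w\to0$ follows from (\ref{eq:kappa}), $k(s)\sim1/s$ and $\Psi(s)\sim s$.

\subsection{The prizes: proof of Theorem \ref{th:law}}
\begin{lemma}
\label{lem:bertrand}
In each state of a Markov equilibrium, up to errors $O(\eps)$,
\[
V-W_C^-\le U_I\le V^+,\qquad -V-W_I^-\le U_C\le V^-.
\]
\end{lemma}
\begin{proof}
A seller with prize $W$ never posts a price below $-W^+/(1-\eta_L)=-W^+-O(\eps)$, since his payoff would be negative. The incumbent thus wins surely with some $z=-W_C^+-O(\eps)$, and the challenger with some $q=-W_I^+-d-O(\eps)$. This gives the lower bounds.

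Suppose that $\omega(\bar q)=0$. Then $U_C=\Pi_C(\bar q)=O(\eps)$. The deviation $q=\underline z$ shows that $\underline z+W_C\le O(\eps)$. So $U_I=\Pi_I(\underline z)\le V^++O(\eps)$.

Suppose instead that $\omega(\bar q)>0$. The incumbent then has a best reply $z\ge\bar q$, so $U_I=O(r)$. Deviations to $z$ just below $\underline q$ show that $\underline q+d+W_I\le O(\eps)$. The challenger has best replies arbitrarily close to $\underline q$. So $U_C\le(\underline q+W_C)^++O(\eps)\le V^-+O(\eps)$.
\end{proof}

Take any subsequence along which $W_a/b\to w_a$, $U^I_a/b\to u^I_a$ and $U^C_a/b\to u^C_a$. The limits $u^I_a,u^C_a$ are nonnegative, and $w_a=\delta(u^I_a-u^C_a)$. When seller $a$ is the incumbent, $V/b$ tends to $v_a$, where now
\[
v_1=1+\theta+w_1-w_2,\qquad v_2=2-v_1 .
\]
Since $\eps/b\to0$, Lemma \ref{lem:bertrand} leaves three cases.
\begin{enumerate}
\item[(A)] $v_1>0$ and $v_2>0$. Then $u^C_1=u^C_2=0$, so $w_1,w_2\ge0$, and hence $u^I_a=v_a$. Thus $w_a=\delta v_a$ and $(1-2\delta)(v_1-1)=\theta$.
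\item[(B)] $v_2\le0$. Then $v_1\ge2$, so $u^I_2=u^C_2=0$ and $w_2=0$. Hence $u^I_1=v_1$ and $u^C_1=-v_2$. Thus $w_1=2\delta$ and $v_2=1-2\delta-\theta$. This requires $\theta\ge1-2\delta$.
\item[(C)] $v_1\le0$. By symmetry, this requires $\theta\le2\delta-1$.
\end{enumerate}

In part (a), $w_1=w_2$ and $\theta=0$. So $v_1=v_2=1$, and we are in case (A) with $w_a=\delta$. In part (b), cases (B) and (C) are excluded, and (A) gives the stated values of $v_a$. In both parts Proposition \ref{prop:contest} applies, with $(v,w)=(v_1,\delta v_2)$ when seller $1$ is the incumbent and $(v_2,\delta v_1)$ otherwise. It gives the rates and the price distributions.

In part (c), with $\theta>1-2\delta>0$, case (C) is excluded, and case (A) would give $v_2<0$. So (B) holds, with $u^C_1=-v_2>0$. Integrating (\ref{eq:C}) gives $U^C_1\le O(j)\lambda_2+O(\eps)$, hence $\liminf\lambda_2>0$. When seller $1$ is the incumbent, $U_C$ and $W_C$ are $o(j)$. By (\ref{eq:C}), $\omega(\gamma j)\to0$ for each $\gamma\in(0,1)$, so that $\int z^+d\mu=o(j)$. Integrating (\ref{eq:I}) then gives $U^I_1/b\le v_1(1-\lambda_1)+o(1)$. Since $u^I_1=v_1>0$, we get $\lambda_1\to0$ and $\Omega\to1$.

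None of these limits depends on the subsequence, which completes the proof. \qed

\end{document}
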